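# The Additive Price of the Optimal Competitive Ratio in Unknown Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goel, Agarwal, Singh and Hazan showed that a learner can attain the optimal competitive ratio of an unknown linear system up to an additive term $\tilde O(\sqrt T)$, inherited from a regret bound. We ask how large this term must be when only the competitive guarantee is required. The answer is governed by an explicit quadratic form in at most $m+n$ variables, where $m$ and $n$ are the state and input dimensions. If the form is positive definite, $O(\log T)$ is attainable against arbitrary bounded oblivious disturbances. If it has a negative direction, every learner pays $\Omega(\sqrt T)$.

One suitable known row of the dynamics always gives the logarithmic case. When no entry is known, $\sqrt T$ is necessary for every controllable single-input system with an invertible state matrix, yet $\log T$ suffices on a nonempty open set of two-input systems. On that set the best of both worlds is unattainable: an additive term $M\ll\sqrt T$ forces policy regret $\Omega(T/M)$.

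## 1 Introduction

An online controller can be judged in two ways. Its policy regret compares it with the best policy in a fixed class. Its competitive ratio compares it with the best control sequence in hindsight. Goel, Agarwal, Singh and Hazan [GASH23] connected the two by showing that the optimal competitive policy is close to a disturbance-action policy. For an unknown system this gives a learner with regret $\tilde O(\sqrt T)$ and cost at most
$$\alpha^*\cdot OPT_*+\tilde O(\sqrt T),$$
where $\alpha^*$ is the best ratio available to a controller that knows the system.

The rate $\sqrt T$ is optimal for regret [SF20, CCK20]. Those lower bounds do not settle the additive term, because on most disturbances a good controller costs much less than $\alpha^*\cdot OPT_*$, and the surplus can pay for exploration. We therefore ask: *is it cheaper to learn to be optimally competitive than to learn to have no regret?*

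It depends on the system. The optimal competitive policy has no surplus only when all disturbances lie on one line $\mathbb Rv$. Such disturbances conceal only model errors of the form $v\delta^\top$. Each of these errors spoils the controller slightly, but it also moves the benchmark $\alpha^*\cdot OPT_*$. The balance of the two effects is a quadratic form in $\delta$, and its sign separates $\log T$ from $\sqrt T$.

Our main technical contribution is the logarithmic upper bound, which holds without identifying the concealed parameters. We embed the competitive guarantees of all nearby models in a larger family of guarantees that is strongly concave in its parameter on every trajectory. Each member is enforced by a linear controller, so the learner can follow the leader.

We then compute the form. This shows that the additive term of [GASH23] is optimal up to logarithms for broad classes of systems, that it can be reduced to $O(\log T)$ for others, and that reducing it can force nearly linear regret.

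### 1.1 Related work

**Competitive control.** Goel and Hassibi [GH21] derived the optimal competitive policy for a known system. Sabag, Lale and Hassibi [SLH22] expressed $\alpha^*$ as an eigenvalue through a Nehari problem. Lemma 1 below recasts their solution as an exact identity. It uses the completion of squares around the offline optimum [FS20] and the central $H_\infty$ filter [HSK99]. Its last part is a state-space version of the outerness of Schmidt vectors [AAK71]. To our knowledge, the bound of [GASH23], which rests on [Sim20], is the best previous additive term at ratio $\alpha^*$ for unknown systems, and no lower bound was known.

**Logarithmic versus square-root regret.** With i.i.d. noise, partial knowledge of the system can make regret polylogarithmic [CCK20]. The dividing line there is whether optimal feedback reveals the optimal gain [ZS21, Liu26, VZL26]. Our disturbances are adversarial, and our criterion is a sign condition that can hold with every entry unknown. Our lower bounds adapt the indistinguishable closed loops of [SF20]. They also need correlated disturbances, and they must handle a performance measure that can be negative.

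**Minimax adaptive control.** Acting on the model with the largest accumulated excess cost is an idea from minimax adaptive control [DB94, Ran21], which seeks one gain bound for a whole model set. Kjellqvist and Rantzer [KR24] suggest combining it with competitive criteria. Here each model is held to its own optimal ratio.

**Learning tools.** We use the follow-the-leader analysis of [KV05, HAK07], the moment estimator of [HKS20], and sparse probing in the spirit of [LW87].

## 2 Preliminaries

Write $\theta=[A\ B]$ and $z_t=(x_t,u_t)\in\mathbb R^m\times\mathbb R^n$. The dynamics and the stage cost are
$$x_{t+1}=\theta z_t+w_t,\qquad x_1=0,\qquad c(z)=x^\top Qx+u^\top Ru,$$
with known $Q,R\succ0$. The disturbances satisfy $|w_t|\le1$ and are fixed in advance, as in [Sim20]. The learner sees the state and may randomize. Its total cost is $J_T$, and $OPT_*(\theta,w)$ is the least total cost of any control sequence.

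We use $|\cdot|$ for Euclidean and Frobenius norms, $|x|_S^2=x^\top Sx$, and $\|\cdot\|,\langle\cdot,\cdot\rangle$ for sequences. Positive constants $C,c_0,c_1$ may depend on the model class and the cost, but never on $T$ or $w$.

### 2.1 Model classes and performance measures

Fix a nominal system $\theta_0$ and a subspace $\mathcal V\subseteq\mathbb R^{m\times(m+n)}$ of unknown directions. The learner knows that $\theta$ lies in
$$\Theta=\{\theta_0+\Delta:\ \Delta\in\mathcal V,\ |\Delta|\le\varepsilon_0\}.$$

For square-summable sequences indexed by $\mathbb Z$, let $J(z)=\sum_tc(z_t)$. Let $\mathrm{OPT}_\theta(w)$ be the least $J(z)$ over trajectories with disturbance $w$. As in [GH21, SLH22], $\alpha^*(\theta)$ is the least worst-case value of $J/\mathrm{OPT}_\theta$ over strictly causal controllers that know $\theta$.

The **additive term** and the **regret** of a learner $\mathcal A$ are
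$$\mathrm{Add}_T=\sup_{\theta\in\Theta,\,w}\big[\mathbb EJ_T(\mathcal A)-\alpha^*(\theta)\,OPT_*(\theta,w)\big],\qquad
\mathrm{Reg}_T=\sup_{\theta\in\Theta,\,w}\Big[\mathbb EJ_T(\mathcal A)-\inf_{\pi\in\mathcal K}J_T(\pi)\Big].$$
Here $\mathcal K$ is any policy class containing the LQR feedback of the true system.

### 2.2 Characterization of the optimal competitive policy

Let $P$ be the stabilizing Riccati solution and $K$ the LQR gain. Put $\Sigma=R+B^\top PB$ and $F=A+BK$. Then
$$c(z)=|x|_P^2+|u-Kx|_\Sigma^2-|\theta z|_P^2.\tag{1}$$
Define
$$G=B\Sigma^{-1}B^\top,\qquad O=\sum_{j\ge0}F^jGF^{\top j},\qquad \Omega=P^{-1}-FP^{-1}F^\top-G.$$
Since $c$ is positive definite, (1) shows that $P^{1/2}[FP^{-1/2}\ \ B\Sigma^{-1/2}]$ is a strict contraction. Hence $\Omega\succ0$ and $P^{-1}-O=\sum_jF^j\Omega F^{\top j}\succ0$. So $\sigma:=\lambda_{\max}(OP)<1$.

**Assumption 1.** The system $\theta_0$ is controllable, and $\sigma$ is a simple eigenvalue of $OP$.

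This is an open condition. For $n=1$, simplicity is automatic (Appendix B). Choose $v$ with $OPv=\sigma v$ and $|v|_P=1$, and set
$$\alpha=\frac1{1-\sigma},\quad \Pi=I-vv^\top P,\quad X=\alpha(\sigma P^{-1}-O),\quad Y=X+G,\quad X_1=X-XF^\top Y^{-1}FX.$$
To any $z\in\ell_2(\mathbb Z)$ we attach the square-summable signals
$$w_t=x_{t+1}-\theta z_t,\qquad p_t=Pw_t+F^\top p_{t+1},\qquad \hat p_{t+1}=Y^{-1}FX(\hat p_t-Pw_t),$$
$$s_t=v^\top Pw_t,\qquad r_t=X_1^{1/2}(Pw_t-\hat p_t),$$
$$d_t=u_t-Kx_t+\Sigma^{-1}B^\top\hat p_t,\qquad y_t=\Sigma d_t+2B^\top(p_t-\hat p_t).$$
The **excess cost** of $z$ under the model $\theta$ is $\Psi_\theta(z)=J(z)-\alpha\,\mathrm{OPT}_\theta(w)$.

**Lemma 1 (Optimal competitive policy).** *These signals are well defined, and:*

1. $J(z)=\sum_t|p_t|_\Omega^2+\sum_t|u_t-Kx_t+\Sigma^{-1}B^\top p_t|_\Sigma^2$, *and the first sum is* $\mathrm{OPT}_\theta(w)$.
2. $\Psi_\theta(z)=-\|r\|^2+\langle d,y\rangle$.
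3. $\hat p_t$ *and* $\Pi w_t$ *are linear functions of* $(r_{t-1},r_t)$. *If* $\Pi w\equiv0$, *then* $r\equiv0$ *and* $\hat p\equiv0$.
4. *The row vector* $k(\lambda)=v^\top P(I-\lambda F)^{-1}B$ *is nonzero for all complex* $|\lambda|\le1$.

Thus the policy $d\equiv0$ is $\alpha$-competitive, with surplus $\|r\|^2$. Let $\zeta_\theta$ be the LQR response to the single disturbance $w_0=v$. It equals $(F^{t-1}v,KF^{t-1}v)$ for $t\ge1$ and zero before, so
$$J(\zeta_\theta)=1,\qquad \Psi_\theta(\zeta_\theta)=0.$$
A controller that cannot anticipate this disturbance pays at least $1$. Hence $\alpha=\alpha^*$.

**Lemma 2 (Finite horizon).** *If $w$ is supported on $[1,T]$, then $|OPT_*(\theta,w)-\mathrm{OPT}_\theta(w)|\le C\max_t|w_t|^2$, uniformly for $\theta$ near $\theta_0$.*

### 2.3 Hidden directions

Apply Lemma 1(2) for the model $\theta_0+\Delta$ to the fixed trajectory $\zeta_{\theta_0}$. Both $r$ and $d$ are $O(|\Delta|)$. Moreover, $d_t=0$ for $t\le0$, and $y$ is $O(|\Delta|)$ on $t\ge1$. So the excess has no linear term in $\Delta$.

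**Definition 3.** The *margin* at $\theta_0$ is the quadratic form $f$ defined by
$$\Psi_{\theta_0+\Delta}(\zeta_{\theta_0})=-f(\Delta)+O(|\Delta|^3).$$
The *hidden directions* are $\mathcal V_{\rm hid}=\mathcal V\cap\{v\delta^\top:\delta\in\mathbb R^{m+n}\}$, with $v$ taken at $\theta_0$.

A positive margin means that the worst trajectory of the nominal model still meets the guarantee of the perturbed model. Lemma 14 gives a formula for $f$ on hidden directions.

## 3 Statement of results

Assumption 1 is in force throughout.

### 3.1 Main result

**Theorem 4 (Dichotomy for the additive term).**

(a) *Suppose $f(\Delta)>0$ for every nonzero $\Delta\in\mathcal V_{\rm hid}$. Then for some $\varepsilon_0>0$ there is a learner, which need not know $T$, with $\mathrm{Add}_T\le C\log(2T)$ for all $T$.*

(b) *Suppose $f(\Delta)<0$ for some $\Delta\in\mathcal V_{\rm hid}$. Then for every $\varepsilon_0>0$ and all large $T$, every learner has $\mathrm{Add}_T\ge c_1\sqrt T$.*

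The radius in (a) does not depend on $T$. A stabilizing controller can also replace the nominal model.

**Corollary 5 (Given a stabilizing controller).** *Let $\Theta$ instead be a compact subset of a translate of $\mathcal V$, each point of which satisfies Assumption 1 and the hypothesis of (a). Given $T$ and a gain that stabilizes every member of $\Theta$, a learner can achieve $\mathrm{Add}_T=O(\log T)$.*

### 3.2 Systems with one known row

**Corollary 6.** *If the $i$-th row of $[A\ B]$ is known and $v_i\ne0$, then Theorem 4(a) applies, even when all other entries are unknown.*

Indeed, $\mathcal V_{\rm hid}=\{0\}$ in this case. At least one row always qualifies.

### 3.3 Systems with no known entry

Let $\mathcal V$ be the whole space, and put $\rho_t=v^\top PF^tv$. Call $\theta_0$ *nondegenerate* if $\rho_t\ne0$ for some $t\ge1$. This holds whenever $A$ is invertible. In that case $F=(I+BR^{-1}B^\top P)^{-1}A$ is invertible, so $I$ is a linear combination of $F,\dots,F^m$, while $\rho_0=1$.

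**Theorem 7 (Both cases occur).**

(a) *If $\theta_0$ is nondegenerate and either $n=1$ or $n\ge m$, then Theorem 4(b) applies.*

(b) *For $m=10$, $n=2$, $Q=I$ and $R=I$, Theorem 4(a) applies on a nonempty open set of nondegenerate systems.*

**Theorem 8 (The two worlds conflict).** *Let $\theta_0$ be nondegenerate and $\varepsilon_0>0$. For large $T$, every learner with $1+\mathrm{Add}_T\le c_0\sqrt T$ satisfies*
$$(1+\mathrm{Add}_T)\cdot\mathrm{Reg}_T\ge c_1T.$$

So on the open set of Theorem 7(b), a logarithmic additive term is achievable, but only with regret $\Omega(T/\log T)$.

As an illustration, take the double integrator from the experiments of [GASH23]. With all entries unknown, it requires an additive term $\Omega(\sqrt T)$. Numerically, $v\propto(0.81,1)$. Knowing its first row, which says that position integrates velocity, therefore reduces the term to $O(\log T)$.

## 4 Proof of Theorem 4(a)

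A *filter* is a convolution operator whose $j$-th coefficient, together with its first three derivatives in the parameters, is $O(\gamma^{|j|})$ for some $\gamma<1$. A *form* is a map $z\mapsto\langle z,\mathcal Hz\rangle$ with $\mathcal H$ a filter. Near $\theta_0$ the matrices of Section 2.2 are smooth in $\theta$, and $X$ and $X_1$ have constant rank. So every signal in Lemma 1 is a filter of $z$, and $\Psi_\theta$ is a form.

We choose constants in the order $L,\mu,\kappa,\Lambda,\varepsilon_0,N$. The four claims below are proved in Appendix C.

**A concave family of guarantees.** The space $\mathcal V_{\rm hid}$ is the kernel of $\Delta\mapsto\Pi_{\theta_0}\Delta$ on $\mathcal V$. By compactness of the unit sphere (Finsler's lemma), there are $L,\mu>0$ with
$$f(\Delta)+L|\Pi_{\theta_0}\Delta|^2\ge4\mu|\Delta|^2\qquad(\Delta\in\mathcal V).\tag{2}$$
Let $\tilde\Psi_\theta=\Psi_\theta+\kappa\|r\|^2$. Regarding $\Delta$ as a vector in $\mathcal V$, write the second-order Taylor term of $\tilde\Psi_{\theta_0+\Delta}$ as $\mathcal H^{\Delta\Delta^\top}$. Here $\mathcal H^\Xi$ is a form depending linearly on a symmetric matrix $\Xi$. Take $\kappa\in(0,\frac12]$ so small that
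$$\mathcal H^{\Delta\Delta^\top}(\zeta_{\theta_0})\le-f(\Delta)+\mu|\Delta|^2.$$

Enlarge the parameter to $\vartheta=(\Delta,\Gamma)$, with $\Gamma$ symmetric, in the domain $\mathcal D=\{|\Delta|,|\Gamma|\le\varepsilon_0\}$, where $\varepsilon_0\le1$. With $\theta=\theta_0+\Delta$ and $\Xi=\Gamma-\Delta\Delta^\top$, define
$$\mathcal Q_\theta^\Xi(z)=\mathcal H^\Xi(z)-\mathcal H^\Xi(\zeta_\theta)J(z),\qquad
\Phi_\vartheta=\tilde\Psi_\theta+\mathcal Q_\theta^\Xi-\Lambda|\Xi|^2J.$$
At $\Gamma=\Delta\Delta^\top$ we recover $\tilde\Psi_\theta$. In the second-order Taylor term of $\Phi_\vartheta(z)$ at $\vartheta=0$, the two copies of $\mathcal H^{\Delta\Delta^\top}(z)$ cancel. What remains is
$$\big[\mathcal H^{\Delta\Delta^\top}(\zeta_{\theta_0})+\beta(\Delta,\Gamma)-\Lambda|\Gamma|^2\big]J(z)
\le\big[-f(\Delta)+2\mu|\Delta|^2-2\mu|\Gamma|^2\big]J(z),\tag{3}$$
where $\beta$ is a fixed bilinear form and $\Lambda$ is large. The curvature on the single trajectory $\zeta_{\theta_0}$ now holds on every trajectory.

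**A controller for each member.** Note that $\mathcal Q_\theta^\Xi(\zeta_\theta)=0$.

**Claim 9.** *There are filters $\chi,\mathcal E_1,\mathcal E_2$, linear in $\Xi$ and with $\chi$ strictly causal, such that*
$$\mathcal Q_\theta^\Xi(z)=\langle\chi s,y\rangle+\langle r,\mathcal E_1z\rangle+\langle d,\mathcal E_2z\rangle.$$

Put $\mathcal C_\vartheta z=d+\chi s$. Its $t$-th entry is $u_t$ plus a function of $x_t$ and $z_{<t}$, so the learner can set it freely. Let $\bar c_t=\frac{1-\gamma}{1+\gamma}\sum_j\gamma^{|j|}c(z_{t-j})$, with $\gamma$ a common decay rate of these filters. By Lemma 1(2) and Claim 9, $\Phi_\vartheta(z)=\sum_t\phi'_t(\vartheta)$, where
$$\phi'_t(\vartheta)=(\mathcal C_\vartheta z)_t^\top(y+\mathcal E_2z)_t+\Big[-(1-\kappa)|r_t|^2+r_t^\top(\mathcal E_1z)_t-(\chi s)_t^\top(\mathcal E_2z)_t-\Lambda|\Xi|^2\bar c_t\Big].\tag{4}$$
By Cauchy–Schwarz, each of $(\mathcal E_1z)_t$, $(\mathcal E_2z)_t$ and $(\chi s)_t$ has squared norm at most $C|\Xi|^2\bar c_t$. We enlarge $\Lambda$ so that the bracket is always nonpositive.

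**The learner.** Write $z_{1:t}$ for the observed trajectory, extended by zeros. The learner keeps an estimate $\hat\theta_t$ with $|\hat\theta_t-\theta_0|\le2\varepsilon_0$, and defines
$$\pi_t(\theta)=L|\Pi_\theta(\theta-\hat\theta_t)|^2,\qquad
U_t(\vartheta)=\Phi_\vartheta(z_{1:t})-\sum_{j\le t}\pi_j(\theta)c(z_j)-\mu|\vartheta|^2.$$
At time $t$ it takes $\vartheta_t=\arg\max_{\mathcal D}U_{t-1}$ and chooses $u_t$ so that $(\mathcal C_{\vartheta_t}z)_t=\xi_t$, where $\xi_t$ is a probe.

The probes are sparse. Starting at time $2$, epoch $i=1,2,\dots$ consists of $N$ blocks of length $2^i(m+1)$. In block $l$, a time $t_l$ is drawn uniformly from the first half, and $\xi_{t_l}$ is drawn uniformly from $\{\pm1\}^n$. All draws are independent, and all other probes are zero.

After each epoch the learner computes
$$\hat H=\frac1N\sum_l\big[z_{t_l+j}\xi_{t_l}^\top\big]_{j=0}^m,\qquad
\hat\theta=\Big(\frac1N\sum_l\big[x_{t_l+j+1}\xi_{t_l}^\top\big]_{j=0}^m\Big)\hat H^+,\tag{5}$$
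where brackets denote horizontal concatenation. Let $H=[H_j]_{j=0}^m$ be the nominal response, with $H_0=\binom0I$ and $H_j=\binom IKF^{j-1}B$. It has full row rank by controllability.

The estimate is accepted if $\sigma_{\min}(\hat H)\ge\sigma_{\min}(H)/2$ and $|\hat\theta-\theta_0|\le2\varepsilon_0$. We let $\hat\theta_t$ be the last accepted estimate, or $\theta_0$ if there is none.

**Claim 10.** *Let $z^0$ be the trajectory of $\theta_0$ under $\mathcal C_0z^0=\xi$, with the same disturbances and probes. For small $\varepsilon_0$, we have $|z_t|\le C$ and $|z_t-z^0_t|\le C\varepsilon_0$ for all $t$.*

**The leader moves slowly.** On $\mathcal D$, the Hessian of $\Phi_\vartheta(z)$ is within $C\varepsilon_0J(z)$ of its value at $0$. Half the Hessian of $\pi_t$ is within $C\varepsilon_0$ of the form $L|\Pi_{\theta_0}\Delta|^2$. So for small $\varepsilon_0$, (2) and (3) give
$$\nabla^2U_t\preceq-2\mu(1+J_t)I\quad\text{on }\mathcal D.$$
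The increment $\ell_t=U_t-U_{t-1}$ is $Cb_t$-Lipschitz, where $b_t=\sum_{j\ge0}\gamma^j|z_{t-j}|^2\le C$. Strong concavity yields $|\vartheta_{t+1}-\vartheta_t|\le Cb_t/(1+J_t)$. Since $J_t$ is nondecreasing,
$$\sum_{t\le T}|\vartheta_{t+1}-\vartheta_t|\le C\sum_{t\le T}\frac{c(z_t)}{1+J_t}\le C\log(2T).\tag{6}$$
Let $\phi_t(\vartheta)=\Phi_\vartheta(z_{1:t})-\Phi_\vartheta(z_{1:t-1})$, so that $\ell_t\le\phi_t$. Summing $\max U_t\le\max U_{t-1}+\ell_t(\vartheta_{t+1})$ and using (6), we get
$$\max_{\mathcal D}U_T\le\sum_{t\le T}\phi_t(\vartheta_t)+C\log(2T).\tag{7}$$

For fixed $\vartheta$, the terms $\phi_t$ and $\phi'_t$ have the same sum. This survives slow variation.

**Claim 11.** *With $\phi'_t$ evaluated on $z_{1:T}$,*
$$\Big|\sum_{t=1}^T(\phi_t-\phi'_t)(\vartheta_t)\Big|\le C+C\sum_{t\le T}|\vartheta_{t+1}-\vartheta_t|.$$

By (4) and Claim 10, $\phi'_t(\vartheta_t)\le C|\xi_t|$. There are $O(N\log(2T))$ probes, so (6), (7) and Claim 11 give $\max U_T\le CN\log(2T)$.

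Now let $\theta=\theta_0+\Delta$ be the true system, and evaluate $U_T$ at $(\Delta,\Delta\Delta^\top)$. Under $\theta$, the disturbance of $z_{1:T}$ is the true one for $t<T$. Its entry at time $T$ is bounded and does not affect $OPT_*$. Lemmas 1(3) and 2 therefore give
$$J_T-\alpha^*OPT_*\le CN\log(2T)+C\sum_{t\le T}\pi_t(\theta)-c_1\sum_{t<T}|\Pi_\theta w_t|^2.\tag{8}$$

**The surplus pays for estimation.**

**Claim 12.** *For all large $N$, with $C$ independent of $N$,*
$$\mathbb E\sum_{t\le T}\pi_t(\theta)\le CN+\frac CN\sum_{t<T}|\Pi_\theta w_t|^2.$$

The constants in (8) do not depend on $N$ either. Take expectations, and fix $N$ so large that the last term of (8) absorbs the last term of Claim 12. This proves the theorem. ∎

## 5 Conclusions, Open Problems and Limitations

Learning to be optimally competitive has its own rate, decided by the sign of the margin on hidden directions. It can be much cheaper than learning to have low regret, and the two goals can conflict.

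Theorem 4 leaves open the boundary case, in which the margin is positive semidefinite and singular. We have not shown that $\log T$ is necessary in case (a), and we have not tracked the dependence of the constants on the system. Theorem 8 is matched up to logarithms at its two ends, by our learner (whose regret is $O(T)$) and by [GASH23]. We have not proved that the intermediate points are attainable.

## References

- [AAK71] V. Adamjan, D. Arov, M. Krein. Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem. *Mat. Sbornik*, 1971.
- [CCK20] A. Cassel, A. Cohen, T. Koren. Logarithmic regret for learning linear quadratic regulators efficiently. ICML 2020.
- [DB94] G. Didinsky, T. Başar. Minimax adaptive control of uncertain plants. CDC 1994.
- [FS20] D. Foster, M. Simchowitz. Logarithmic regret for adversarial online control. arXiv:2003.00189.
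- [GASH23] G. Goel, N. Agarwal, K. Singh, E. Hazan. Best of both worlds in online control: competitive ratio and policy regret. L4DC 2023; arXiv:2211.11219.
- [GH21] G. Goel, B. Hassibi. Competitive control. arXiv, 2021.
- [HAK07] E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- [HKS20] E. Hazan, S. Kakade, K. Singh. The nonstochastic control problem. ALT 2020.
- [HSK99] B. Hassibi, A. Sayed, T. Kailath. *Indefinite-Quadratic Estimation and Control*. SIAM, 1999.
- [KR24] O. Kjellqvist, A. Rantzer. Output feedback minimax adaptive control. arXiv:2409.04115.
- [KV05] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.
- [Liu26] Z. Liu. Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
- [LW87] T. L. Lai, C. Z. Wei. Asymptotically efficient self-tuning regulators. *SIAM J. Control Optim.*, 1987.
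- [Ran21] A. Rantzer. Minimax adaptive control for a finite set of linear systems. arXiv:2011.10814.
- [SF20] M. Simchowitz, D. Foster. Naive exploration is optimal for online LQR. ICML 2020.
- [Sim20] M. Simchowitz. Making non-stochastic control (almost) as easy as stochastic. arXiv:2006.05910.
- [SLH22] O. Sabag, S. Lale, B. Hassibi. Optimal competitive-ratio control. arXiv:2206.01782.
- [VZL26] L. Vignola, M. Zeilinger, B. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
- [ZS21] I. Ziemann, H. Sandberg. On uninformative optimal policies in adaptive LQR with unknown B-matrix. L4DC 2021.

## A Appendix Layout

Appendix B proves Lemmas 1 and 2. Appendix C proves Claims 9–12 and Corollary 5. Appendix D proves the lower bounds, Theorems 4(b) and 8. Appendix E computes the margin and proves Theorem 7.

## B Proofs for known systems

**Proof of Lemma 1.** The definitions give $X\succeq0$, $\ker X=\mathbb RPv$, and
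$$Y=X+G=FXF^\top+(\alpha-1)\Omega.\tag{9}$$
Thus $Y\succ0$, and $Y^{-1/2}FX^{1/2}$ has operator norm $\gamma_0<1$. It follows that $(1-\gamma_0^2)X\preceq X_1\preceq X$. Since $X\preceq Y$, the matrix $Y^{-1}FX$ contracts the $Y$-norm by a factor $\gamma_0$. So the signals are well defined.

(1) Put $\eta=u-Kx$. Summing (1) gives $J=\sum_t(|\eta_t|_\Sigma^2+2x_{t+1}^\top Pw_t-|w_t|_P^2)$. Summation by parts gives $\sum x_{t+1}^\top Pw_t=\sum p_t^\top(B\eta_t+w_t)$. Also,
$$2p_t^\top w_t-|w_t|_P^2=|p_t|_{P^{-1}}^2-|F^\top p_{t+1}|_{P^{-1}}^2.$$
Completing the square in $\eta$, which is a free variable, proves the claim.

(2) Put $e_t=Pw_t-\hat p_t$, so that $p_t-\hat p_t=e_t+F^\top p_{t+1}$. By (9),
$$|p_t-\hat p_t|_X^2+(\alpha-1)|p_{t+1}|_\Omega^2=|e_t|_{X_1}^2+|p_{t+1}-\hat p_{t+1}|_Y^2.$$
Summing gives $(\alpha-1)\mathrm{OPT}=\|r\|^2+\sum|p_t-\hat p_t|_G^2$. Part (1) gives $J-\mathrm{OPT}=\langle d,y\rangle+\sum|p_t-\hat p_t|_G^2$. Subtract.

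(3) Since $\ker X_1=\ker X$, the vector $r_t$ determines $Xe_t$ linearly, and hence $\hat p_{t+1}$. Then $XPw_t=Xe_t+X\hat p_t$ determines $\Pi w_t$. The second statement follows from $XPv=0$.

(4) Suppose $k(\lambda)=0$ with $|\lambda|\le1$. Put $q=(I-\lambda F^\top)^{-1}Pv\neq0$ and $q'=F^\top q$. Then $Gq=0$, so (9) gives $q^*Xq>q'^*Xq'$. But $q=Pv+\lambda q'$ gives $q^*Xq=|\lambda|^2q'^*Xq'$, a contradiction. ∎

The proof of (4) does not use simplicity. At $\lambda=0$ it shows that $B^\top$ is injective on $\ker X$, so $\sigma$ is simple when $n=1$.

**Proof of Lemma 2.** Scale so that $|w_t|\le1$. By Lemma 1(1), the two-sided optimum $z^o$ is bounded and decays geometrically outside $[1,T]$. Hence $J_T(z^o)=\mathrm{OPT}_\theta(w)-O(1)$.

Let $z'$ solve the undisturbed dynamics on $[1,T]$. By controllability, it extends to a finitely supported undisturbed trajectory whose added part has norm $O(|x'_1|+|x'_{T+1}|)$. The optimum $z^o$ is $J$-orthogonal to this extension. Therefore
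$$|J_T(z^o+z')-J_T(z^o)-J_T(z')|\le C\sqrt{J_T(z')}.$$
Every feasible trajectory has the form $z^o+z'$, so $OPT_*\ge J_T(z^o)-C$. For the reverse bound, take $z'$ to be the LQR response from $-x^o_1$. ∎

## C Proofs of the claims in Section 4

**Proof of Claim 9.** Read $\lambda$ as the delay operator, so that $k$ is a causal filter.

At $\theta_0$, Lemma 1(4) and Bézout's identity for the numerators of $k$ give a rational right inverse $k_0^\sharp$ with no pole in the closed unit disk. For nearby $\theta$, the causal filter $k^\sharp=k_0^\sharp(kk_0^\sharp)^{-1}$ satisfies $kk^\sharp=1$.

Since $w=vs+\Pi w$, Lemma 1(3) gives filters $\mathcal Z_i$ with
$$z=\zeta_\theta*s+\mathcal Z_1r+\mathcal Z_2d,\qquad y=2k^*s+\mathcal Z_3r+\Sigma d.\tag{10}$$
The map $s\mapsto\mathcal Q_\theta^\Xi(\zeta_\theta*s)$ is a scalar form whose diagonal coefficient is $\mathcal Q_\theta^\Xi(\zeta_\theta)=0$. So it equals $2\langle\omega s,s\rangle$ for a strictly causal filter $\omega$.

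Set $\chi=k^\sharp\omega$. Then $\mathcal Q_\theta^\Xi(\zeta_\theta*s)=\langle\chi s,2k^*s\rangle$. By (10), every remaining term of $\mathcal Q_\theta^\Xi(z)-\langle\chi s,y\rangle$ pairs $r$ or $d$ with a filter of $z$. All steps are linear in $\Xi$. ∎

**Proof of Claim 10.** Any trajectory is a fixed causal filter of the pair $(x_t-\theta_0z_{t-1},(\mathcal C_0z)_t)$. For $z^0$ this pair is $(w_{t-1},\xi_t)$, so $z^0$ is bounded. For $z$ the pair differs from that by at most $C\varepsilon_0\max_{j\le t}|z_j|$. Hence
$$\max_{j\le t}|z_j-z^0_j|\le C\varepsilon_0\max_{j\le t}|z_j|.$$
Take $C\varepsilon_0\le\frac12$. ∎

**Proof of Claim 11.** The difference $\phi_t-\phi'_t$ is quadratic in $z$. Its symmetrized coefficient on $(z_i,z_j)$, and the Lipschitz constant of that coefficient in $\vartheta$, are at most $C\gamma_1^{|t-i|+|t-j|}$ for some $\gamma_1<1$.

The sum of these differences over all $t\in\mathbb Z$ is the zero form. Thus
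$$V_t:=\sum_{l\le t}(\phi_l-\phi'_l)=-\sum_{l>t}(\phi_l-\phi'_l).$$
Bound the coefficients of $V_t$ by the first expression when $i>t$, and by the second when $i\le t$. These bounds are summable over $(i,j)$, uniformly in $t$. Since $z$ is bounded, $V_t$ is uniformly bounded and Lipschitz in $\vartheta$. Now sum $V_t(\vartheta_t)-V_{t-1}(\vartheta_t)$ by parts. ∎

**Proof of Claim 12.** Fix epoch $i$, of length $T_i=N2^i(m+1)$, and condition on the earlier epochs. Put $\hat W=\frac1N\sum_l[w_{t_l+j}\xi_{t_l}^\top]_{j=0}^m$. When $\hat H$ has full row rank,
$$\hat\theta-\theta=\hat W\hat H^+.$$
The signs are independent of $w$ and of the probe times. So $\mathbb E|\hat W|^2\le C/N$, and
$$\mathbb E|\Pi_\theta\hat W|^2=\frac n{N^2}\sum_{l,j}\mathbb E|\Pi_\theta w_{t_l+j}|^2\le\frac{CS_i}{NT_i},\qquad S_i=\sum_{t\in\text{epoch }i}|\Pi_\theta w_t|^2.\tag{11}$$

Given the probe times, $z^0_{t_l+j}-H_j\xi_{t_l}$ is bounded and depends only on $w$ and earlier probes, for $0\le j\le m$. If $\hat H^0$ denotes $\hat H$ computed from $z^0$, then $\hat H^0-H$ is an average of $N$ bounded martingale differences. Also $|\hat H-\hat H^0|\le C\varepsilon_0$ by Claim 10. For small $\varepsilon_0$ and then large $N$, Chebyshev's inequality bounds the conditional probability of rejection by $1/4$.

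Epoch $j$ uses the estimate of epoch $i<j$ only if that estimate was accepted and the next $j-1-i$ were rejected. By (11), its expected penalty per step is at most
$$C4^{-j}+C\sum_{i<j}4^{-(j-i)}\frac{S_i}{NT_i}.$$
Multiply by $T_j=2^{j-i}T_i$ and sum over the epochs that begin by time $T$. ∎

**Proof of Corollary 5.** Cover $\Theta$ by finitely many balls with centers $\theta_i$ and radii $\varepsilon_i/3$, where $\varepsilon_i$ is the radius from Theorem 4(a).

Play the given gain with $C\log(2T)$ probes spaced $m+1$ steps apart, and compute (5). The closed loop is time-invariant, and the least singular value of its response matrix is bounded below on $\Theta$. The martingale decomposition above and Azuma's inequality give $|\hat\theta-\theta|\le\min_i\varepsilon_i/3$ with probability at least $1-1/T$.

Choose $i$ with $|\hat\theta-\theta_i|\le2\varepsilon_i/3$. Start the learner for $\theta_i$, treating the current state as its first disturbance and rescaling by a constant. This changes $O(\log T)$ bounded disturbances. Since $\mathrm{OPT}_\theta$ is a form, Lemma 2 shows that the benchmark changes by $O(\log T)$.

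If no $i$ qualifies, or the bound of Claim 10 would be violated, use the given gain from then on. The failure event then costs $O(T)$, and contributes $O(1)$ in expectation. ∎

## D Proofs of the lower bounds

Fix $v\delta^\top\in\mathcal V$ and put $\theta_\varepsilon=\theta_0+\varepsilon v\delta^\top$. Unmarked matrices refer to $\theta_0$. Let $s_1,\dots,s_T$ be i.i.d. with variance $\varsigma^2$, each a small fixed multiple of a variable with density $\cos^2(\pi s/2)$ on $[-1,1]$. Let $\bar z=\zeta_{\theta_0}*s$.

*Instance $\varepsilon$* has the system $\theta_\varepsilon$ and the disturbances
$$w_t=v(s_t-\varepsilon\delta^\top\bar z_t).$$
These are drawn in advance and bounded by $1$. The feedback $K$ produces $\bar z$ in every instance. By Lemma 2 and Definition 3, after discarding a geometrically decaying tail beyond time $T$,
$$\alpha^*(\theta_\varepsilon)\,\mathbb E_\varepsilon OPT_*=\varsigma^2T\big(1+\varepsilon^2f(v\delta^\top)+O(\varepsilon^3)\big)+O(1).\tag{12}$$

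**Lemma 13.** *Fix $\nu>0$, and let $c_0$ be small enough. If a learner has $M:=1+\mathrm{Add}_T\le c_0\sqrt T$ and $\varepsilon^2=c_0/M$, then $\theta_\varepsilon\in\Theta$ and $\mathbb E_\varepsilon J_T\ge\varsigma^2T(1-\nu\varepsilon^2)$.*

*Proof.* The first assertion holds because $M\ge1$. Let $\eta=u-Kx$ and $Z^2=\sum_{t\le T}|\eta_t|^2$. We may assume $\mathbb EZ^2<\infty$, since otherwise the expected cost is infinite.

The trajectory is $z=\bar z+\mathcal N_\varepsilon\eta$, where $\mathcal N_\varepsilon$ is the undisturbed response of $\theta_\varepsilon$ under $u=Kx+\eta$. These causal operators satisfy
$$\|\mathcal N_\varepsilon\|\le C,\qquad\|\mathcal N_\varepsilon-\mathcal N_0\|\le C\varepsilon,\qquad J_T(\mathcal N_\varepsilon\eta)\ge c_1Z^2.$$
Let $x'$ be the state component of $\mathcal N_0\eta$. By polarizing (1), the $J_T$-inner product of $\bar z$ and $\mathcal N_0\eta$ is
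$$\sum_{t\le T}s_tv^\top Px'_{t+1}-\bar x_{T+1}^\top Px'_{T+1}.$$
The sum has mean zero, because $x'_{t+1}$ is independent of $s_t$. The last term is $O(Z)$. Hence, in every instance,
$$\mathbb E_\varepsilon J_T\ge\varsigma^2T-C+\mathbb E_\varepsilon\big[c_1Z^2-C(1+\varepsilon\sqrt T)Z\big].\tag{13}$$
In instance $0$, (12) and (13) give $\mathbb E_0Z^2\le CM$.

Write $c_0=D^{-3}$. In instance $\varepsilon$ the learner observes
$$x_{t+1}-\theta_0z_t=v\big(s_t+\varepsilon\delta^\top(\mathcal N_\varepsilon\eta)_t\big),$$
which is a predictable shift of the observation in instance $0$.

Modify the learner to play $\eta=0$ from the first step at which $\sum|\eta_t|^2$ would exceed $DM$. The probability that this happens is that of $Z^2>DM$ for the original learner. For the modified learner, the squared shifts always sum to at most $C\varepsilon^2DM=C/D^2$.

The square root of the noise density has a square-integrable derivative. So a shift by $a$ has Hellinger affinity at least $1-Ca^2$. By backward induction over time, the two laws of the whole interaction have affinity at least $1-C/D^2$, and hence total variation distance at most $C/D$. With Markov's inequality in instance $0$,
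$$\mathbb P_\varepsilon(Z^2>DM)\le C/D.$$

Finally, $\varepsilon^2T\ge D^3M$. The bracket in (13) is always at least $-C\varepsilon^2T$. On the event $Z^2\le DM$ it is at least $-C\varepsilon^2T/D$. Thus $\mathbb E_\varepsilon J_T\ge\varsigma^2T-C\varepsilon^2T/D$, and we take $D$ large. ∎

**Proof of Theorem 4(b).** Choose $\delta$ with $f(v\delta^\top)=-3\nu<0$, and take $c_0$ small. If $M>c_0\sqrt T$, we are done. Otherwise (12) and Lemma 13 give
$$M\ge\nu\varsigma^2\varepsilon^2T-C=\nu\varsigma^2c_0T/M-C.$$
So $M=\Omega(\sqrt T)$. ∎

**Proof of Theorem 8.** Take $\delta^\top z=b^\top(u-Kx)$ with $b\ne0$. Then $w_t=vs_t$ in every instance, and the feedback $K$ has closed loop $F$ in every instance.

The LQR gain of $\theta_\varepsilon$ is $K_\varepsilon=K-\varepsilon\Sigma^{-1}bv^\top PF+O(\varepsilon^2)$, by (15) below with $a=0$. Summing (1) for $\theta_\varepsilon$ along $\zeta_{\theta_0}$ gives
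$$1-|v|_{P_\varepsilon}^2=\sum_{t\ge0}|(K-K_\varepsilon)F^tv|_{\Sigma_\varepsilon}^2=3\nu\varepsilon^2+O(\varepsilon^3),\qquad 3\nu:=|b|^2_{\Sigma^{-1}}\sum_{t\ge1}\rho_t^2>0.$$
The expected cost of $K_\varepsilon$ is at most $\varsigma^2T|v|_{P_\varepsilon}^2$. For small $c_0$, Lemma 13 gives $\mathrm{Reg}_T\ge\nu\varsigma^2\varepsilon^2T=\nu\varsigma^2c_0T/M$. ∎

## E Proofs for systems with no known entry

Change coordinates by $(x,u)\mapsto(P^{1/2}x,\Sigma^{1/2}(u-Kx))$, so that $P=I$, $\Sigma=I$ and $K=0$ at $\theta_0$. Hidden directions and their margins are preserved. The cost acquires a cross term, which is harmless because Lemma 1 uses only (1).

For functions on the unit circle, $^*$ is the conjugate transpose and $[\cdot]_t$ is the coefficient of $\lambda^t$. Let $\mathcal R=(I-\lambda F)^{-1}$, so that $k=v^\top\mathcal RB$. For $\delta=(a,b)$ define
$$\varphi=b^\top+\lambda a^\top\mathcal RB,\qquad h=\lambda a^\top\mathcal Rv,\qquad \psi_1=k^*\varphi k^*/\sigma,\qquad \psi_2=\varphi^*kk^*/\sigma,$$
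$$g=\sum_{j\ge1}[h]_jF^{\top j}v,\qquad e=\sum_{t\ge0}F^tB\,[\psi_1+\psi_2]_{-t}.$$

**Lemma 14 (Formula for the margin).**
$$f(v\delta^\top)=e^\top X^+e+2g^\top\Pi e+\sum_{t\ge1}\big(|[\psi_1]_t|^2-|[\psi_2]_t|^2\big).$$

*Proof.* Put
$$S=\sum_{j\ge0}F^{\top j}va^\top F^j,\qquad\omega=FOa+Bb,\qquad E=\sum_{j\ge0}F^j(v\omega^\top+\omega v^\top)F^{\top j}.$$
Note that $g=F^\top Sv$.

*Fourier coefficients.* The $j$-th coefficient of $\mathcal RB(\mathcal RB)^*$ is $F^jO$ for $j\ge0$. Hence $\rho:=kk^*/\sigma$ has coefficients $\rho_{|j|}$. Also $[\mathcal RB\varphi^*]_j$ is $F^j\omega$ for $j\ge0$, and $OF^{\top(|j|-1)}a$ for $j<0$. In particular $[\varphi k^*]_j=\sigma[h]_j$ for $j\ge1$. Multiplying out gives, for $t\ge1$,
$$[\psi_1]_t=[k^*h]_t=B^\top SF^{t-1}v,\qquad[\psi_2]_t=(bv^\top+B^\top S^\top F)F^tv,\qquad e=O(g+S^\top Fv)+Ev.\tag{14}$$

*Derivatives.* Dots denote derivatives along $\theta_0+\varepsilon v\delta^\top$ at $\varepsilon=0$. Write $\operatorname{sym}Z=Z+Z^\top$. Differentiating (1) gives
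$$\dot P=F^\top\dot PF+\operatorname{sym}(F^\top va^\top),\qquad\dot\Sigma=B^\top\dot PB+\operatorname{sym}(B^\top vb^\top),$$
$$\dot K=-B^\top\dot PF-B^\top va^\top-bv^\top F.$$
Therefore
$$\dot P=F^\top S+S^\top F,\qquad \dot K=-B^\top S-(bv^\top+B^\top S^\top F)F.\tag{15}$$
Use $\dot F=va^\top+B\dot K$, $\dot G=\operatorname{sym}(Bbv^\top)-B\dot\Sigma B^\top$ and $FOF^\top=O-G$. With $Z=\operatorname{sym}(G\dot PO)-G\dot PG$, we obtain
$$\dot O-F\dot OF^\top=\operatorname{sym}\big((I-G)va^\top OF^\top+Bbv^\top(I-O)\big)-Z,$$
$$O\dot PO-FO\dot POF^\top=Z-\operatorname{sym}\big((O-G)va^\top OF^\top\big).$$
The right sides add up to $(1-\sigma)\operatorname{sym}(v\omega^\top)$. Thus
$$\dot O=-O\dot PO+E/\alpha.\tag{16}$$

*Expansion.* Apply Lemma 1(1) to $\zeta_{\theta_0}$ under the perturbed model, and sum the terms with $t\le0$ using (9). With all quantities taken at the perturbed model,
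$$-\Psi=|p_0|_X^2+\sum_{t\ge1}(\alpha-1)|p_t|_\Omega^2-\sum_{t\ge1}|u_t-Kx_t+\Sigma^{-1}B^\top p_t|_\Sigma^2.\tag{17}$$
The disturbance is $v$ at time $0$ and $-\varepsilon v[h]_t$ afterwards. So $\dot p_t=-SF^{t-1}v$ for $t\ge1$, and $\dot p_0=\dot Pv-g$. We find the coefficient of $\varepsilon^2$ in each of the three terms.

- Since $X=(\alpha-1)P^{-1}-\alpha O$, equations (14)–(16) show that the derivative of $Xp_0$ is $-(e+Xg)$ plus a multiple of $v$. As $|p_0|_X^2=|Xp_0|_{X^+}^2$, the first term contributes $|e+Xg|_{X^+}^2$.
- Apply Lemma 1 at $\theta_0$ to the disturbance $vh$ under LQR feedback. Its excess is zero, and its signal $p$ equals $g$ at time $0$ and $-\dot p_t$ for $t\ge1$. Identity (17) for this trajectory shows that the second term contributes $\sum_{t\ge1}|[\psi_1]_t|^2-|g|_X^2$.
- By (14) and (15), the vector in the third term has derivative $-(\dot K+B^\top S)F^{t-1}v=[\psi_2]_t$.

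Add the contributions and use $XX^+=\Pi$. ∎

**Proof of Theorem 7(a).** Suppose first that $n\ge m$. Take $a=0$, so that $g=0$ and $[\psi_1]_t=0$ for $t\ge1$. The condition $\Pi e=0$ imposes $m-1$ linear equations on $b\in\mathbb R^n$, so it has a nonzero solution. For that solution, $f=-|b|^2\sum_{t\ge1}\rho_t^2<0$.

Now let $n=1$, and put $\tau_\delta=2\operatorname{Re}(\varphi\bar k)$. Then $\psi_1+\psi_2=\tau_\delta\bar k/\sigma$. The map $\delta\mapsto\tau_\delta$ takes $\mathbb R^{m+1}$ into the $(m+1)$-dimensional space
$$\mathcal T=\{\text{real cosine polynomials of degree at most }m\}\big/|\det(I-\lambda F)|^2.$$
This map is injective. Indeed, if $\tau_\delta=0$, then $\varphi/k$ has zero real part on the circle. It is analytic on the closed disk by Lemma 1(4) and has real coefficients, so $\varphi=0$. Controllability then gives $\delta=0$. Hence the map is onto $\mathcal T$.

Choose $\delta^0$ with $\tau_{\delta^0}\equiv1$, and mark its quantities with a superscript $0$. Then $e^0=v$, and $[\psi^0_1+\psi^0_2]_t=0$ for $t\ge1$. So the margin of $\delta^0$ is zero. By Lemma 14, the associated bilinear form is
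$$f(\delta^0,\delta)=g^{0\top}\Pi e+\sum_{t\ge1}[\bar kh^0]_t\,[\psi_1+\psi_2]_t.$$
We have $[\bar kh^0]_{-t}=B^\top F^{\top t}g^0$ for $t\ge0$. Also $v^\top e=\int\rho\,\tau_\delta$ and $v^\top g^0=\int\rho\operatorname{Re}h^0$, where integrals are averages over the circle. Parseval's identity gives
$$f(\delta^0,\delta)=\int\rho\,\tau_\delta\operatorname{Re}h^0-\Big(\int\rho\,\tau_\delta\Big)\Big(\int\rho\operatorname{Re}h^0\Big).$$
Since $\operatorname{Re}h^0\in\mathcal T$, we may choose $\tau_\delta=\operatorname{Re}h^0$. The right side is then a variance under the positive probability density $\rho$. It is positive unless $h^0=0$.

If $h^0=0$, then $\varphi^0\bar k$ has no positive powers and has real part $\frac12$, so it equals $\frac12$. Then both $\varphi^0$ and its conjugate $1/(2k)$ extend analytically to the disk. This makes $k$ constant, contrary to nondegeneracy.

So the margin vanishes at $\delta^0$, but $\delta^0$ is not in its kernel. It must therefore take negative values. ∎

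**Proof of Theorem 7(b).** *The system.* We use two delay lines of length five. Identify a state with a pair $x=(x',x'')$ of polynomials of degree at most $4$. Let $F$ be multiplication by $\lambda$ modulo $\lambda^5$, and let $B$ insert $u$ as the constant coefficients. Define a positive semidefinite matrix $M_0$ by
$$|x|_{M_0}^2=\sum_jj\,[x']_j^2+\sum_j(j+1)\,[x''-(1+\lambda^2)x']_j^2.$$
Its kernel is spanned by $(1,1+\lambda^2)$. For small $\mu>0$, put $P=I-\mu M_0$ and
$$c(x,u)=|x|_P^2+2|u|^2-|Fx+Bu|_P^2=|[x]_4|^2+|u|^2+\mu\big(|Fx+Bu|_{M_0}^2-|x|_{M_0}^2\big).$$
On the subspace $[x]_4=0$, $u=0$, the last bracket equals $\|x'\|^2+\|x''-(1+\lambda^2)x'\|^2$. So $c$ is positive definite for small $\mu$. A feedback substitution and a rescaling of $x$ and $u$ bring it to the form $Q=I$, $R=I$.

Identity (1) holds with $K=0$ and $\Sigma=2I$. Thus $O=I/2$, the eigenvalue $\sigma=\frac12$ is simple, and $v\propto(1,1+\lambda^2)$. The system is controllable, and $\rho_2=\frac13$.

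In normalized coordinates $X=\mu M_0$, and all other quantities in Lemma 14 converge as $\mu\to0$. The first term of the lemma is at least $|\Pi e|^2/(C\mu)$. By compactness of the unit sphere, it suffices to show that, at $\mu=0$, the last sum in the lemma is positive definite on $\{\Pi e=0\}$.

*The limiting form.* At $\mu=0$, $k$ is a multiple of $(1,1+\lambda^2)$, and $\varphi=\sum_{j=0}^5(p_j,q_j)\lambda^j$ has the twelve coordinates of $\delta$ as its coefficients, up to scaling. Drop common positive factors, and set coefficients outside this range to zero. Then
$$kk^*=3+\lambda^2+\lambda^{-2},\qquad k\varphi^*=\sum_j\nu_j\lambda^{-j},\qquad\nu_j=p_j+q_j+q_{j+2}.$$
The sum in question is
$$f_0=\sum_{j\ge1}\big[\nu_j^2+(\nu_j+\nu_{j+2})^2\big]-p_0^2-q_0^2-p_1^2-q_1^2.$$
The constraint $\Pi e=0$ says that the five vectors
$$\big(p_{j-2}+3p_j+p_{j+2}+\nu_{-j},\ \ q_{j-2}+3q_j+q_{j+2}+\nu_{-j}+\nu_{2-j}\big),\qquad j=0,\dots,4,$$
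are a common multiple of $(1,1),(0,0),(0,1),(0,0),(0,0)$. Both $f_0$ and the constraint split according to the parity of the indices.

*Even indices.* The constraints are
$$p_2+3p_4=0,\qquad q_0+q_2+3q_4=0,\qquad p_0+3p_2+p_4+q_0=0,$$
$$3p_0+p_2=3q_0+q_2+\nu_2=2q_0+3q_2+q_4.$$
Their solutions are the multiples of
$$(p_0,p_2,p_4,q_0,q_2,q_4)=(89,-66,22,87,21,-36).$$
Here $\nu_2=-81$ and $\nu_4=-14$, so
$$f_0=81^2+95^2+2\cdot14^2-89^2-87^2=488>0.$$

*Odd indices.* The constraints are
$$3p_1+p_3+q_1=0,\qquad p_1+5q_1+2q_3=0,\qquad p_1+3p_3+p_5=0,\qquad 2q_1+3q_3+q_5=0.$$
They determine all the variables from $(p_1,q_1)$, and give $\nu_3=2(q_1-p_1)$ and $\nu_5=(19p_1+17q_1)/2$. Hence
$$f_0\ge\nu_3^2+\nu_5^2-p_1^2-q_1^2=\tfrac14\big(373p_1^2+614p_1q_1+301q_1^2\big).$$
This is positive definite because $307^2<373\cdot301$.

So for small $\mu$ the margin is positive definite on all hidden directions. This property, Assumption 1 and $\rho_2\ne0$ all persist under small changes of $(A,B)$. ∎
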